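\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem*{example*}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ZZ}{\mathcal{Z}}
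\newcommand{\DD}{\mathscr{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\res}{res}

\title[Minimax Rates for Equation-Mediated Operator Learning]
{Learning the Solution Operators of Unknown Nonlinear PDEs:
Algorithms and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many point measurements are needed to learn the solution
operator of an unknown, fully nonlinear, elliptic or parabolic equation of second
order. If the nonlinearity has Sobolev smoothness $\eta>D/2+5$ in its $D$
arguments, then the minimax mean squared error from $n$ noisy measurements is of
order $n^{-(2\eta+\kappa)/(2\eta+\kappa+D)}$, up to a factor $n^{o(1)}$ in a few
exceptional dimensions. Here $\kappa$ is the correlation dimension of the Green's
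function. With $d$ independent variables it equals $\min\{d,4\}$ for elliptic
equations and $\min\{d,(d+3)/2,4\}$ for parabolic ones. In particular, the solution
operator can be learned at a strictly faster rate than the equation. A constrained
form of 1-step kernel equation learning attains the optimal rate for every input
distribution with one observation per solution, and so does a Gauss--Newton method
that solves $O(\log n)$ convex problems. For nondegenerate input distributions no
adaptive choice of experiments does better. We also give bounds that are explicit
in the noise level.
\end{abstract}

\maketitle

\section{Introduction}

Operator learning seeks to approximate the solution map of a partial differential
equation (PDE) from data. Finite smoothness of this map does not make the task
tractable, since the error over a ball of $C^k$ operators can decay only
logarithmically in the sample size \cite{KLM}. Solution maps have more structure
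than this, because they are inverses of local operators. Hosseini, Hsu, Jalalian,
Osorio Ramirez and Owhadi \cite{KEqL} exploit locality through
\emph{equation-mediated operator learning}. They estimate the PDE jointly with its
partially observed solutions, by a method called 1-step kernel equation learning
(KEqL), and then solve the estimated PDE. Their analysis shows that the operator
inherits the error bound of the equation once every solution is densely observed.
They leave the scarce data regime, and a finer analysis of the operator error, as
open problems.

In this article we find the statistical complexity of this operator learning
problem. It differs from the complexity of learning the equation. In physical
dimensions it also differs from what the smoothing order of the PDE would suggest.

\subsection{Problem context and statement}\label{sec:problem}
We treat two cases together. In both, $x$ denotes the $p$ spatial variables and $y$
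denotes all $d$ independent variables.
\begin{enumerate}
\item[(E)] $\mY\subset\R^d$ is a bounded domain with smooth boundary, $y=x$,
$\iota=0$, and $\partial_*\mY=\partial\mY$.
\item[(P)] $\mY=(0,1)\times(\R/\mathbb Z)^p$, $y=(t,x)$, $\iota=1$, and
$\partial_*\mY=\{t=0\}$.
\end{enumerate}
Let $L_1=\Id,L_2,\dots,L_Q$ be the spatial partial derivatives of order at most two.
Put $Ju=(L_1u,\dots,L_Qu)$, $\Phi u(y)=(y,Ju(y))$ and $D=Q+d$. A function $G$ of $D$
variables defines the problem
\begin{equation}\label{eq:pde}
\DD_G(u):=\iota\,\partial_tu+G\circ\Phi u=f\quad\text{in }\mY,
\qquad u=g\quad\text{on }\partial_*\mY .
\end{equation}
We call $\omega=(f,g)$ an \emph{input}, write $S_G\omega$ for the solution, and also
regard $S_G$ as a scalar function of $(\omega,y)$.

The true nonlinearity $P$ is unknown and has Sobolev smoothness $\eta$. The inputs
lie in a set $\FF$ that carries a probability measure $\mu$. Let $\pi$ be the product
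of $\mu$ and the uniform distribution on $\mY$, and let $\|\cdot\|_\pi$ be the norm of
$L^2(\pi)$. Our goal is an estimator $\wh S$ with small risk
$\E\|\wh S-S_P\|_\pi^2$. A \emph{measurement} at $(\omega,y)$ returns
$S_P(\omega,y)+\sigma\varepsilon$, where $\sigma\ge0$ and $\varepsilon$ is a fresh
standard Gaussian variable. We consider two ways of collecting measurements.
\begin{itemize}
\item \emph{Passive data.} Inputs $\omega^1,\dots,\omega^M$ are drawn independently
from $\mu$. Each state $u^m=S_P\omega^m$ is measured on its own set $Y^m$ of $N$
independent uniform points, giving $z^m\in\R^N$.
\item \emph{Active data.} The learner knows $\mu$ and $\sigma$ and makes $n$
measurements in $\FF\times\mY$. Each location may be random and may depend on the
earlier results.
\end{itemize}
Passive data are a special case of active data with $n=MN$. The scarce data regime
is that of small $N$, down to $N=1$.

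\subsection{Summary of contributions}\label{sec:contrib}
Define
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}\min\{d,4\}&\text{in case (E)},\\[2pt]
\min\{d,\tfrac{d+3}{2},4\}&\text{in case (P)},\end{cases}
\qquad\qquad b=\frac{2\eta+\kappa}{D}.
\end{equation}
Our main result is that, over the class $\mC$ of Section~\ref{sec:class}, for
nondegenerate $\mu$ and $n^{-b/2}\le\sigma\le1$,
\begin{equation}\label{eq:main}
\inf_{\wh S}\ \sup_{P\in\mC}\ \E\|\wh S-S_P\|_\pi^2\ \asymp\
\Big(\frac{\sigma^2}{n}\Big)^{\frac{b}{b+1}}
=\Big(\frac{\sigma^2}{n}\Big)^{\frac{2\eta+\kappa}{2\eta+\kappa+D}},
\end{equation}
where the infimum is over all methods that use $n$ active measurements. In more
detail:
\begin{enumerate}[label=(\arabic*)]
\item With passive data and any $\mu$, constrained 1-step KEqL has risk at most
$C(\sigma^2/MN)^{b/(b+1)}+C/M$ (Theorem~\ref{thm:keql}). For fixed $\sigma>0$, one
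random point per solution therefore attains \eqref{eq:main}.
\item A Gauss--Newton method attains the same bound by solving $O(\log M)$ convex
problems. With active data its risk is at most $C(\sigma^2/n)^{b/(b+1)}+Cn^{-b}$ for
every $\sigma\ge0$ (Theorem~\ref{thm:gn}).
\item The latter bound is sharp for $n^{-b/2}\le\sigma\le1$, and sharp up to
logarithms whenever $\sigma\le1$ is at least a negative power of $n$. No method
recovers $P$ itself at this rate (Theorem~\ref{thm:lower}).
\end{enumerate}

\smallskip\noindent\textbf{Exceptional cases.}
We call the cases $p=1$ and $p=4$, and case (P) with $p=2$, \emph{exceptional}. Some
of our estimates acquire logarithms there. In these cases every result of the
article is to be read with $b$ replaced by an arbitrary number in $(1,b)$ in upper
bounds and algorithms, and by an arbitrary number larger than $b$ in lower bounds.
The exponent in \eqref{eq:main} is thus exact in all cases.

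\smallskip
The origin of $\kappa$ is as follows. A perturbation of $P$ that oscillates on the
scale $\ell$ can have amplitude $\ell^\eta$. It affects $u(y)$ through an integral
along the surface $\Phi u(\mY)$, weighted by the Green's function $\Gamma(y,\cdot)$
of the linearized equation. The signs met along this surface are typically
incoherent, so the squared effect is about
\[
\ell^{2\eta}\sum_I\Big(\int_I\Gamma(y,y')\,dy'\Big)^2\approx\ell^{2\eta+\kappa},
\]
where $I$ runs over a grid of cubes of side $\ell$ in $\mY$. The exponent of this sum
is the correlation dimension of the measure $\Gamma(y,y')\,dy'$.

\begin{example*}
The dictionary used for planar Darcy flow in \cite{KEqL} has $Q=6$, so $D=8$ and
$\kappa=2$. The exponent in \eqref{eq:main} is $\frac{\eta+1}{\eta+5}$. Direct noisy
evaluations of $P$ would give $\frac{\eta}{\eta+4}$ for $P$ itself \cite{Stone}. A
gain of two derivatives from elliptic regularity would give $\frac{\eta+2}{\eta+6}$,
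which our lower bound rules out. For parabolic equations in three space dimensions
the gain is $\kappa/2=7/4$ derivatives.
\end{example*}

\subsection{Review of the relevant literature}

\subsubsection{Equation learning}
Operator learning through a learned equation was proposed in \cite{Long} and
developed in \cite{KEqL}, which is the closest earlier work. The bound in
\cite{KEqL} is deterministic, uniform over a set of inputs, and in a stronger norm
than ours. It concerns noiseless data and tends to zero only if the observation
points of every state fill $\mY$. We use a mean square error and need no such
condition. Minimax rates for the vector field of an ordinary differential equation
appear in \cite{Schotz,SchotzSiebel}.

\subsubsection{Operator learning}
Data-efficient recovery of \emph{linear} elliptic solution operators is proved in
\cite{BHT,SO,CSA}. For nonlinear operators, the lower bounds of \cite{KLM} contrast
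with the algebraic minimax rates for holomorphic classes \cite{HWZ}, whose exponents
depend on the regularity of inputs and outputs. The survey \cite[Sec.~4]{BFN} asks
for relevant classes with algebraic minimax rates, and for rates that are explicit
in the noise level. Our results provide both for unknown local equations under point
measurements. Schaeffer \cite{Schaeffer} bounds, from above and below, the number of
network parameters needed to approximate solution operators of semilinear parabolic
equations. That work concerns approximation and not the number of measurements. To
our knowledge, the exponent in \eqref{eq:main} is new.

\subsubsection{Inverse problems and approximation theory}
When the unknown is a potential that depends on $y$ alone, the prediction rate gains
the full two derivatives \cite{NGW}. The smaller gain $d/2$ that we find in low
dimensions resembles the smoothing of Radon transforms \cite{Natterer}.

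Our proofs use several existing ideas. The subspaces in Proposition~\ref{prop:key}
are those of piecewise polynomial approximation \cite{BS}. The tangential cone
condition is from \cite{HNS}, and its verification by duality is a known technique
\cite{KNS}. Norm-constrained Gauss--Newton steps are studied in \cite{KP}. Our passive
step is analyzed through the effective dimension \cite{CDV}, and our active step
adapts the multilevel Monte Carlo method of \cite{Krieg}. The lower bound is a
variant of Assouad's method \cite{Tsybakov} for a loss that does not split over
coordinates.

\subsection{Outline of the article}
Section~\ref{sec:keql} defines the model class and the KEqL estimator, and
Section~\ref{sec:alg} describes the Gauss--Newton method. The theorems are stated and
proved in Section~\ref{sec:theory}, and Section~\ref{sec:discussion} lists their
limitations. The proofs of three preliminary lemmas are deferred to
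Appendix~\ref{app}.

\section{Kernel equation learning}\label{sec:keql}

\subsection{The model class}\label{sec:class}
Fix $\alpha\in(0,1)$ and $R,\Lambda\ge1$. Let $\UU=C^{4+\alpha}(\overline\mY)$ and
$\ZZ=C^{2+\alpha}(\overline\mY)$. In case (P), H\"older spaces on $\mY$ are parabolic
ones, so a time derivative counts as two spatial derivatives. Put
\[
\mS=\mY\times(-3R,3R)^Q,\qquad \PP=H^\eta(\mS),\qquad \eta>D/2+5 .
\]
Then $b>1$, and $\PP$ is a reproducing kernel Hilbert space (RKHS) of Mat\'ern type
that embeds in $C^5(\overline\mS)$. Let $\GG$ be the convex set of all $G\in\PP$ with
\begin{equation}\label{eq:G}
\|G\|_\PP\le\Lambda,\qquad
-\frac{\partial G}{\partial(\nabla_x^2u)}\succeq\Lambda^{-1}\Id,\qquad
\text{and, in case (E) only,}\quad\frac{\partial G}{\partial u}\ge0 .
\end{equation}
For large $\Lambda$ this set contains the Darcy operator $-\operatorname{div}(a\nabla
u)$ with smooth $a>0$, and the viscous Burgers operator. Its elements need not be
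convex or quasilinear.

For $R'\le2R$, let $\mC(R')$ be the set of $G\in\GG$ such that \eqref{eq:pde} has a
solution with $\|u\|_\UU\le R'$ for every $\omega\in\FF$. This solution is unique by
Lemma~\ref{lem:nonlinear}(a), and it is the one we denote by $S_G\omega$. We write
$\mC=\mC(R)$. Our upper bounds assume only that $P\in\mC$.

Constants $C,c>0$ depend only on $\mY,\alpha,\eta,R,\Lambda$ and $b$ unless stated
otherwise. In particular they do not depend on $\FF,\mu,M,N,n$ or $\sigma$. The set
$\FF$ is a Borel set for the uniform norm. All minimizers below exist by compactness
and are selected measurably.

\subsection{Constrained 1-step KEqL}
Given passive data, we estimate the states and the equation jointly:
\begin{equation}\label{eq:keql}
\begin{aligned}
(\wh u^1,\dots,\wh u^M,\wh P)\in{}&\argmin_{\|v^m\|_\UU\le R,\ G\in\GG}\
\sum_{m=1}^M\|v^m(Y^m)-z^m\|_2^2\\
&\text{s.t.}\quad \DD_G(v^m)=f^m\text{ in }\mY,\quad
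v^m=g^m\text{ on }\partial_*\mY,\quad m=1,\dots,M.
\end{aligned}
\end{equation}

\subsection{Equation-mediated operator learning}
The learned equation need not be solvable for a new input. As in \cite{KEqL}, we
therefore predict with a pseudo inverse. For $G\in\GG$ we define
\begin{equation}\label{eq:pinv}
S_G^\dagger\omega\in\argmin\big\{\|\DD_G(v)-f\|_\infty\ :\
\|v\|_\UU\le R,\ v=g\text{ on }\partial_*\mY\big\},
\end{equation}
and we write $\res_G(\omega)$ for the minimal value. The estimator is
$S^\dagger_{\wh P}$. It uses no knowledge of $\FF$, $\mu$ or $\sigma$.

\begin{remark}
This differs from the formulation in \cite{KEqL} in three ways. We impose the sign
conditions in \eqref{eq:G}, we constrain the norms instead of penalizing them, and we
use the residual on all of $\mY$ instead of on collocation points. The H\"older ball
for the states can be replaced by any closed RKHS ball that lies inside it and
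contains the true solutions. The proof of Theorem~\ref{thm:keql}(a) is then unchanged.
\end{remark}

\section{Implementation and algorithms}\label{sec:alg}
Problem \eqref{eq:keql} is not convex. We now describe an iteration that does not
require its global minimizer. Write $\partial_qG$ for the derivative of $G$ in the
argument that holds $L_qu$. For $G\in\GG$ and $\|v\|_\UU\le2R$ put
\begin{equation}\label{eq:K}
L_{G,v}=\iota\,\partial_t+\sum_{q=1}^Q(\partial_qG\circ\Phi v)L_q,
\qquad K_{G,v}h=-L_{G,v}^{-1}(h\circ\Phi v).
\end{equation}
Linear operators are always inverted with zero data on $\partial_*\mY$. For
$G\in\mC(2R)$, the linearization of $G\mapsto S_G$ is
$(K_Gh)(\omega,y):=K_{G,S_G\omega}h(y)$.

\subsection{Gauss--Newton steps}
Consider a model $F$ that assigns a function on $\FF\times\mY$ to each element of a
set $\mB$ in a Hilbert space, together with linearizations $K_G$. The main example is
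$F(G)=S_G$. Let $\tau=2^{-b/2}/70$. A step of size $m$ moves from $G\in\mB$ to
$G^+\in\mB$ using fresh data.

\smallskip\noindent\emph{Passive step.} Take $m$ unused inputs and their $mN$
measurements. Let $G^+$ minimize, over $G'\in\mB$, the sum of squared differences
between these measurements and the values of $F(G)+K_G(G'-G)$.

\smallskip\noindent\emph{Active step.} Let $k$ be the smaller of
$\lfloor\min\{\tau^2m,(m/\sigma^2)^{1/(b+1)}\}\rfloor$ and the rank of $K_G$ as a map
into $L^2(\pi)$. Let $\varphi_1,\dots,\varphi_k$ be its leading left singular
functions. Take measurements $z_1,\dots,z_m$ at independent points $X_1,\dots,X_m$
with density $\varrho=k^{-1}\sum_j\varphi_j^2$ with respect to $\pi$. Put
\begin{equation}\label{eq:active}
\wh w=\sum_{j=1}^k\Big(\frac1m\sum_{i=1}^m\frac{\varphi_j(X_i)}{\varrho(X_i)}
\big(z_i-F(G)(X_i)\big)\Big)\varphi_j,\qquad
G^+\in\argmin_{G'\in\mB}\|K_G(G'-G)-\wh w\|_\pi .
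\end{equation}
If $k=0$ we set $\wh w=0$.

\subsection{Summary of the algorithm}\label{sec:summary}
A \emph{run} starts anywhere in $\mB$ and takes steps of sizes $2,4,8,\dots$ for as
long as its budget allows. Fix a small radius $\rho>0$. Since $\GG$ is compact in
$C^4$, there are $P_1,\dots,P_{J_0}\in\mC$, with $J_0\le C(\rho)$, such that the convex
sets
\[
\mB_j=\{G\in\GG:\|G-P_j\|_{C^4}\le\rho\}
\]
cover $\mC$. We divide the budget into $J_0+1$ equal parts and proceed as follows.
\begin{enumerate}[label=(\arabic*)]
\item For each $j$, perform a run with $\mB=\mB_j$ and $F(G)=S_G$. Call the result
$\wh P_j$.
\item Perform one more run in which $\mB$ is the standard basis of $\R^{J_0}$ and $F$
is the linear map $a\mapsto\sum_ja_jS_{\wh P_j}$, which is its own linearization. If
this run ends at the $j$th basis vector, output $\wh P_{\rm GN}=\wh P_j$.
\end{enumerate}
Each step in (1) is a linear least squares problem over a convex set, and each step
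in (2) is a comparison of $J_0$ numbers. The total number of steps is logarithmic in
the budget.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Preliminaries}
Throughout, $\ell$ is a negative power of two. The letter $I$ denotes half-open grid
cubes of side $\ell$ in the $d$ variables $y$, and $\square$ denotes such cubes in all
$D$ variables.

\subsubsection{Linear and nonlinear stability}
Since $L_qv\in\ZZ$ for $v\in\UU$, the chain rule gives
\begin{equation}\label{eq:comp}
\|h\circ\Phi v\|_{C^\alpha}\le C\|h\|_{C^1},\qquad
\|h\circ\Phi v\|_\ZZ\le C\|h\|_{C^3}\qquad\text{if }\|v\|_\UU\le2R .
\end{equation}
Hence the coefficients of all the operators $L_{G,v}$ are bounded in $\ZZ$ by one
constant $C_1$. We call $L=\iota\partial_t+\sum_qa_qL_q$ \emph{admissible} if
$\|a_q\|_\ZZ\le C_1$, its second order part is $-\sum a^{ij}\partial_{ij}$ with
$(a^{ij})\succeq\Lambda^{-1}\Id$, and $a_1\ge0$ in case (E). The operators $L_{G,v}$
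and their averages are admissible.

\begin{lemma}\label{lem:linear}
The following hold uniformly over admissible $L$.
\begin{enumerate}[label=(\alph*)]
\item $L^{-1}$ is bounded from $\ZZ$ to $\UU$, from $C^\alpha$ to $\ZZ$, and in the
uniform norm.
\item If $w\in\UU$ vanishes on $\partial_*\mY$ and $e\in\ZZ$, then
$\|L^{-1}(eL_qw)\|_{L^2}\le C\|e\|_\ZZ\|w\|_{L^2}$.
\item $L^{-1}$ has an integral kernel $\Gamma\ge0$, and
$\Gamma(y,I):=\int_{I\cap\mY}\Gamma(y,y')\,dy'$ satisfies
\[
\sup_{y}\sum_I\Gamma(y,I)^2\le C\ell^{\kappa},\qquad
\sup_I\int_\mY\Gamma(y,I)^2\,dy\le C\ell^{d+\kappa}.
\]
In the exceptional cases both bounds hold with an extra factor $\log^2(1/\ell)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:nonlinear}
Let $G,G'\in\GG$, and let $v,v'\in\UU$ have norm at most $2R$ and agree on
$\partial_*\mY$. Put $h=G'-G$, $w=v'-v$ and $r=w-K_{G,v}h$.
\begin{enumerate}[label=(\alph*)]
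\item $\|w\|_\infty\le C\|\DD_G(v')-\DD_G(v)\|_\infty$.
\item If $\DD_G(v)=\DD_{G'}(v')$, then
\[
\|w\|_\UU\le C\|h\|_{C^3},\qquad \|r\|_\infty\le C\|h\|_{C^1}^2,\qquad
\|r\|_{L^2}\le C\|h\|_{C^4}\|w\|_{L^2}.
\]
\item There is $\rho_0>0$ such that $G\in\mC$ and $\|h\|_{C^4}\le\rho_0$ imply
$G'\in\mC(2R)$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}. In the exceptional cases
Lemma~\ref{lem:linear}(c) holds without logarithms for every smaller value of
$\kappa$. The upper bounds use $\kappa$ only through this lemma and through
$\kappa\le4$, which accounts for the convention of Section~\ref{sec:contrib}.

\subsubsection{Entropy and empirical processes}
Let $\mN(t,\mA,\|\cdot\|)$ be the number of balls of radius $t$ needed to cover $\mA$.
By the Birman--Solomjak theorem \cite{BS}, applied to $G$ and its gradient,
\begin{equation}\label{eq:BS}
\log\mN(t,\GG,C^k)\le Ct^{-D/(\eta-k)},\qquad k=0,1 .
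\end{equation}
We also use the classical fact that an ellipsoid with semi-axes $O(j^{-b/2})$ in a
Hilbert space has $\log\mN(t)=O(t^{-2/b})$, and the following two standard results.

\begin{proposition}\label{prop:ep}
Let $\mA$ be a class of functions bounded by $A$.
\begin{enumerate}[label=(\alph*)]
\item {\rm(\cite[Thm.~13.5 and Cor.~13.7]{Wainwright}, applied to the star hull.)}
Let $\nu$ be the empirical measure of $n$ fixed points. Suppose
$\log\mN(t,\mA,L^2(\nu))\le At^{-2/b}$ for all $t>0$, where $b>1$. If $\phi_0\in\mA$ is
observed at these points with independent Gaussian noise of variance $\sigma^2$, then
the least squares estimator over $\mA$ satisfies
$\E\|\wh\phi-\phi_0\|^2_{L^2(\nu)}\le C(A,b)(\sigma^2/n)^{b/(b+1)}$.
\item {\rm(\cite[Thm.~2.14.1]{VW}.)} If $A=1$ and $X,X_1,\dots,X_M$ are i.i.d., then
\[
\E\sup_{\phi\in\mA}\Big|\E\phi(X)-\frac1M\sum_{m=1}^M\phi(X_m)\Big|
\le\frac{C}{\sqrt M}\,\sup_\nu\int_0^1\sqrt{1+\log\mN(t,\mA,L^2(\nu))}\,dt,
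\]
where $\nu$ ranges over finitely supported probability measures.
\end{enumerate}
\end{proposition}

The next lemma transfers training errors to new inputs. It is also proved in
Appendix~\ref{app}.

\begin{lemma}\label{lem:transfer}
Let $X,X_1,\dots,X_m$ be i.i.d. Let $\phi_G$ be functions with values in $[0,A]$,
indexed by a pseudometric space with $\log\mN(t)\le A(1+t^{-D/\eta})$. Suppose that
$\phi_G\le\beta(\phi_{G'}+\operatorname{dist}(G,G'))$ for all $G,G'$, where $\beta\ge1$.
Then there is a random variable $V\ge0$ with $\E V\le C(A,\beta)/m$ such that,
simultaneously for all $G$,
\[
\E_X\,\phi_G(X)^2\le\frac{18\beta^4}{m}\sum_{i=1}^m\phi_G(X_i)^2+V .
\]
\end{lemma}

\subsection{The size of the class of solution operators}
The following estimate underlies all of our upper bounds. It says that the solution
operators are no more numerous than functions of $D$ variables with smoothness
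$\eta+\kappa/2$, whatever the distribution of the inputs.

\begin{proposition}\label{prop:key}
Let $\nu$ be any probability measure on $\FF\times\mY$.
\begin{enumerate}[label=(\alph*)]
\item For $G\in\mC(2R)$, the singular values of $K_G:\PP\to L^2(\nu)$ satisfy
$s_j\le Cj^{-b/2}$.
\item $\log\mN\big(t,\{S_G:G\in\mC\},L^2(\nu)\big)\le Ct^{-2/b}$ for all $t>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
{\it (a)} Fix $(\omega,y)$. Let $v=S_G\omega$, let $\Gamma$ be the kernel of
$L_{G,v}^{-1}$, and let $\gamma$ be the image of the measure $\Gamma(y,y')\,dy'$ under
the map $\Phi v$. Then $K_Gh(\omega,y)=-\int h\,d\gamma$. The first component of
$\Phi v$ is the identity, so the cubes $\square$ that lie above a given $I$ have total
mass $\Gamma(y,I)$. Lemma~\ref{lem:linear}(c) therefore gives
\begin{equation}\label{eq:gamma}
\sum_\square\gamma(\square)^2\le\sum_I\Gamma(y,I)^2\le C\ell^\kappa .
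\end{equation}

Extend the elements of $\PP$ beyond the Lipschitz domain $\mS$ by a bounded linear
extension operator. Let $\PP_\ell$ consist of those $h$ that are orthogonal in
$L^2(\square)$ to all polynomials of degree less than $\eta$, for every $\square$ that
meets $\mS$. This closed subspace does not depend on $(\omega,y)$, and its codimension
is at most an integer $m_\ell\asymp\ell^{-D}$. For $h\in\PP_\ell$, the Bramble--Hilbert
lemma (see \cite{DS} for fractional $\eta$), the Sobolev embedding and scaling give
$\|h\|_{L^\infty(\square)}\le C\ell^{\eta-D/2}|h|_{H^\eta(\square)}$. Moreover
$\sum_\square|h|_{H^\eta(\square)}^2\le C\|h\|_\PP^2$. By Cauchy--Schwarz and
\eqref{eq:gamma},
\[
|K_Gh(\omega,y)|^2\le\sum_\square\|h\|^2_{L^\infty(\square)}\sum_\square\gamma(\square)^2
\le C\ell^{2\eta-D+\kappa}\|h\|_\PP^2,\qquad h\in\PP_\ell .
\]
The squared Hilbert--Schmidt norm of $K_G|_{\PP_\ell}$ is the $\nu$-average of the
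squared norms of these functionals. Hence
\[
m_\ell\,s_{2m_\ell}^2\le\sum_{j>m_\ell}s_j^2\le\|K_G|_{\PP_\ell}\|_{\rm HS}^2
\le C\ell^{2\eta-D+\kappa}.
\]
Thus $s_{2m_\ell}^2\le C\ell^{2\eta+\kappa}\le Cm_\ell^{-b}$. Together with $s_1\le C$,
this proves (a).

{\it (b)} We may assume $t\le2R$. By \eqref{eq:BS}, $\mC$ has a $\sqrt t$-net in $C^1$,
contained in $\mC$, whose cardinality has logarithm at most $Ct^{-D/(2\eta-2)}$. This
is at most $Ct^{-2/b}$ because $2\eta\ge\kappa+4$. If $G$ is within $\sqrt t$ of a net
point $G_0$, then Lemma~\ref{lem:nonlinear}(b) gives
$\|S_G-S_{G_0}-K_{G_0}(G-G_0)\|_\infty\le Ct$. By (a), the functions $K_{G_0}(G-G_0)$
lie in an ellipsoid with $\log\mN(t)\le Ct^{-2/b}$. Combining the two coverings
proves (b).
\end{proof}

\subsection{Error analysis for equation-mediated operator learning}

\subsubsection{Error analysis for 1-step KEqL}

\begin{theorem}\label{thm:keql}
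Let $P\in\mC$ and consider passive data with any $\mu$ and any $M,N\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For every $\sigma\ge0$, the estimator \eqref{eq:keql}--\eqref{eq:pinv} satisfies
\[
\E\|S^\dagger_{\wh P}-S_P\|_\pi^2\le
C\Big[\Big(\frac{\sigma^2}{MN}\Big)^{\frac b{b+1}}+\frac1M\Big].
\]
\item If $\sigma=0$, then every estimator $\wh P\in\mC$ whose solutions interpolate the
data satisfies
\[
\E\,\pi\big(|S_{\wh P}-S_P|>\lambda M^{-b/2}\big)\le C\lambda^{-1/b}
\qquad\text{for all }\lambda>0 .
\]
\end{enumerate}
\end{theorem}

No fill distance appears in these bounds, and $P$ need not be identifiable. The first
term in (a) dominates when $N\le\sigma^2M^{1/b}$, and the bound then depends only on the
total number of measurements. Part (b) shows that, without noise, the squared error
at a random test point is $O(M^{-b})$ in probability.

\begin{proof}
{\it (a)} For a set $Y$ of $N$ points write $|v|_Y^2=N^{-1}\|v(Y)\|_2^2$. Condition on
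the inputs and the observation points. The feasible $G$ in \eqref{eq:keql} form the
class $\mC$ of the input set $\{\omega^1,\dots,\omega^M\}$. Since constants do not depend
on the input set, Propositions~\ref{prop:key}(b) and~\ref{prop:ep}(a) give
\begin{equation}\label{eq:insample}
\E\,\frac1M\sum_{m=1}^M|\wh u^m-u^m|_{Y^m}^2\le
C\Big(\frac{\sigma^2}{MN}\Big)^{\frac b{b+1}} .
\end{equation}
For $G\in\GG$ define the uniformly bounded functions
\[
\phi_G(\omega,Y)=|S_G^\dagger\omega-S_P\omega|_Y+\res_G(\omega).
\]
We have $|\res_G-\res_{G'}|\le\|G-G'\|_\infty$, and Lemma~\ref{lem:nonlinear}(a) gives
\[
\|S_G^\dagger\omega-S_{G'}^\dagger\omega\|_\infty\le
C\big(\res_G(\omega)+\res_{G'}(\omega)+\|G-G'\|_\infty\big).
\]
Hence $\phi_G\le C(\phi_{G'}+\|G-G'\|_\infty)$. By \eqref{eq:BS},
Lemma~\ref{lem:transfer} applies with $X_m=(\omega^m,Y^m)$. On the training inputs we
have $\res_{\wh P}(\omega^m)=0$, and $S^\dagger_{\wh P}\omega^m=\wh u^m$ by uniqueness.
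Therefore
\[
\|S^\dagger_{\wh P}-S_P\|_\pi^2\le\E_X\phi_{\wh P}(X)^2\le
\frac CM\sum_{m=1}^M|\wh u^m-u^m|^2_{Y^m}+V,\qquad \E V\le\frac CM ,
\]
and \eqref{eq:insample} completes the proof of (a).

{\it (b)} Put $\delta=\lambda M^{-b/2}$. We may assume $\delta\le2R$. Apply
Proposition~\ref{prop:ep}(b) to the functions $\min\{1,|S_G-S_P|/\delta\}$, $G\in\mC$,
using the first observation point of each input. By Proposition~\ref{prop:key}(b),
this class has $\log\mN(t)\le C(t\delta)^{-2/b}$. The expected supremum is therefore at
most $CM^{-1/2}\delta^{-1/b}=C\lambda^{-1/b}$. For $G=\wh P$ the empirical mean is zero,
while the mean under $\pi$ is at least $\pi(|S_{\wh P}-S_P|>\delta)$.
\end{proof}

\subsubsection{Error analysis for the Gauss--Newton method}
Define
\[
\mE(m)=\begin{cases}(\sigma^2/mN)^{b/(b+1)}+m^{-1}&\text{for passive data},\\
(\sigma^2/m)^{b/(b+1)}+m^{-b}&\text{for active data}.\end{cases}
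\]

\begin{theorem}\label{thm:gn}
There is a radius $\rho>0$, depending only on $\mY,\alpha,\eta,R,\Lambda$ and $b$, such
that for every $P\in\mC$, every $\mu$ and every $\sigma\ge0$, the algorithm of
Section~\ref{sec:summary} satisfies
\[
\E\|S_{\wh P_{\rm GN}}-S_P\|_\pi^2\le
\begin{cases}C\,\mE(M)&\text{for passive data},\\
C\,\mE(n)&\text{for active data}.\end{cases}
\]
\end{theorem}

The iterates need not converge to $P$. The last estimate in
Lemma~\ref{lem:nonlinear}(b) bounds the linearization error by a small multiple of the
\emph{operator} error, and this is enough for the operator error to contract. We
first analyze a single run.

\begin{lemma}\label{lem:run}
Suppose that $\mB$ has diameter at most $A$, and that for all $G,G'\in\mB$:
\begin{enumerate}[label=(\roman*)]
\item $\|F(G)\|_\infty\le A$ and
$\|F(G')-F(G)-K_G(G'-G)\|_\pi\le\tau\|F(G')-F(G)\|_\pi$;
\item $\|K_Gh\|_\infty\le A\|h\|$, and the singular values of $K_G$ into $L^2(\pi)$
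satisfy $s_j\le Aj^{-b/2}$;
\item $\log\mN(t,K_G(\mB),\|\cdot\|_\infty)\le A(1+t^{-D/\eta})$.
\end{enumerate}
Then the result $G_i$ of the step of size $2^i$ satisfies
\[
\E\|F(G_i)-S_P\|_\pi^2\le C(A)\Big(\inf_{G_*\in\mB}\|F(G_*)-S_P\|_\pi^2+\mE(2^i)\Big).
\]
\end{lemma}

\begin{proof}
Constants may depend on $A$. Fix $G_*\in\mB$, and put $\delta=\|F(G_*)-S_P\|_\pi$ and
$e(G)=\|F(G)-F(G_*)\|_\pi$. Consider a step of size $m$ from $G$ to $G^+$, conditionally
on $G$. Write
\[
K=K_G,\quad e=e(G),\quad h=G^+-G_*,\quad w=S_P-F(G),\quad r=w-K(G_*-G).
\]
Then $\|w\|_\pi\le\delta+e$, and $\|r\|_\pi\le\delta+\tau e$ by (i). Applying (i) with
$G'=G^+$ and with $G'=G_*$ gives $e(G^+)\le\|Kh\|_\pi+\tau(e(G^+)+e)+\tau e$, so that
$e(G^+)^2\le8\|Kh\|_\pi^2+32\tau^2e^2$. We claim that
\begin{equation}\label{eq:step}
\E\|Kh\|_\pi^2\le288\,\tau^2e^2+C(\delta^2+\mE(m)).
\end{equation}
Since $(8\cdot288+32)\tau^2\le2^{-b-1}$, the claim gives
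$\E\,e(G^+)^2\le2^{-b-1}e^2+C(\delta^2+\mE(m))$. We have $\mE(m/2)\le2^b\mE(m)$,
$\mE(1)\ge1$ and $e\le2A$, so the lemma follows by induction. It remains to prove
\eqref{eq:step}.

{\it Passive step.} Let $\langle\cdot,\cdot\rangle_m$ be the empirical inner product on
the $mN$ measurement points, and let $\varepsilon$ be the noise vector. Comparing $G^+$
with $G_*$ gives $\|Kh\|_m^2\le2\langle Kh,r+\sigma\varepsilon\rangle_m$, and hence
\[
\|Kh\|_m^2\le4\|r\|_m^2+4\sigma\langle Kh,\varepsilon\rangle_m .
\]
Let $\zeta$ be the Riesz representer of $h'\mapsto\langle Kh',\varepsilon\rangle_m$. It is
centered, with covariance $K^*K/(mN)$, where the adjoint is taken in $L^2(\pi)$. For
$\lambda>0$ put $W=\|(K^*K+\lambda)^{-1/2}\zeta\|$. By Cauchy--Schwarz and (ii),
\[
\langle Kh,\varepsilon\rangle_m\le W\big(\|Kh\|_\pi^2+\lambda A^2\big)^{1/2},\qquad
\E W^2=\frac1{mN}\sum_j\frac{s_j^2}{s_j^2+\lambda}\le\frac{C\lambda^{-1/b}}{mN}.
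\]
By (ii) and (iii), Lemma~\ref{lem:transfer} applies with $\beta=1$ to the functions
$\phi_{G'}(\omega,Y)=|K(G'-G_*)(\omega,\cdot)|_Y$ and the distance
$\|K(G'-G'')\|_\infty$. It gives $\|Kh\|_\pi^2\le18\|Kh\|_m^2+V$. Young's inequality now
yields
\[
\|Kh\|_\pi^2\le144\|r\|_m^2+\lambda A^2+C\sigma^2W^2+2V .
\]
Taking expectations with $\lambda=(\sigma^2/mN)^{b/(b+1)}$ proves \eqref{eq:step}. If
$\sigma=0$, the terms with $\lambda$ and $W$ are absent.

{\it Active step.} Let $\Pi$ be the orthogonal projection onto the span of
$\varphi_1,\dots,\varphi_k$. By \eqref{eq:active}, $\E\wh w=\Pi w$ and
\[
\E\|\wh w-\Pi w\|_\pi^2\le\frac1m\int_{\{\varrho>0\}}
\frac{\sum_j\varphi_j^2}{\varrho}\,(w^2+\sigma^2)\,d\pi
\le\frac km\big(\|w\|_\pi^2+\sigma^2\big)\le\tau^2\|w\|_\pi^2+\mE(m).
\]
Comparing $G^+$ with $G_*$ gives
\[
\|Kh\|_\pi\le2\|K(G_*-G)-\wh w\|_\pi
\le2\big(As_{k+1}+\|r\|_\pi+\|\wh w-\Pi w\|_\pi\big).
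\]
By (ii) and the choice of $k$, we have $s_{k+1}^2\le C\mE(m)$. Squaring and taking
expectations proves \eqref{eq:step}, with $48$ in place of $288$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gn}]
Take $\rho\le\rho_0$, so that $\mB_j\subset\mC(2R)$ by Lemma~\ref{lem:nonlinear}(c). For
small $\rho$, condition (i) holds on $\mB_j$ by the last estimate in
Lemma~\ref{lem:nonlinear}(b), squared and integrated over $\mu$. By
Lemma~\ref{lem:linear}(a) we have $\|K_Gh\|_\infty\le C\|h\|_\infty$. Conditions (ii) and
(iii) then follow from Proposition~\ref{prop:key}(a) and \eqref{eq:BS}.

Let $m_0$ be the total budget, which is $M$ or $n$. The claim is trivial for bounded
$m_0$. Otherwise the last step of each run has size at least $cm_0$. Some $\mB_j$
contains $P$, so Lemma~\ref{lem:run} gives
\[
\E\min_j\|S_{\wh P_j}-S_P\|_\pi^2\le C\mE(m_0).
\]
Now condition on the $\wh P_j$. The model in the final run is linear and uniformly
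bounded, its rank is at most $J_0$, and its parameter set has $J_0$ elements. It
therefore satisfies (i)--(iii) with a deterministic constant. A second application of
Lemma~\ref{lem:run} completes the proof.
\end{proof}

\subsection{Lower bounds}
A lower bound needs some variety in the inputs. If $\mu$ is a point mass, for
instance, there is only one function of $d$ variables to learn. It suffices that the
solutions contain a random cubic polynomial on some open set.

\begin{assumption}\label{ass}
There is $P_0\in\mC(R')$, with $R'<R$, such that:
\begin{enumerate}[label=(\roman*)]
\item The inequalities in \eqref{eq:G} are strict for $P_0$, on all of $\overline\mS$.
\item For some open cube $\mO$ with closure in $\mY$, the law of
$(S_{P_0}\omega)|_\mO$ under $\mu$ is at most a constant times the law of $u_0+u_1$.
Here $u_1$ is a polynomial of degree at most three in $y$ whose coefficient vector is
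a nondegenerate Gaussian, and $u_0$ is any independent random function with
continuous $Ju_0$.
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (ii) holds if the solutions are drawn from a Mat\'ern process conditioned on
an event of positive probability, because the Cameron--Martin space on $\mO$ contains
the polynomials. It also holds for Gaussian sources. Take $P_0\circ\Phi u=-\Delta u+u$
and $g=0$, and let $f$ be a sufficiently smooth Mat\'ern field conditioned on
$\|f\|_\ZZ\le1$. Let $\chi\in C_c^\infty(\mY)$ equal one on $\mO$, with support in a
slightly larger cube. The Cameron--Martin space of $f$ contains $\DD_{P_0}(\chi u_1)$
for every polynomial $u_1$. Before conditioning, $f$ therefore has an independent
summand of this form with $u_1$ a nondegenerate Gaussian cubic. Thus
Assumption~\ref{ass} holds when $\FF$ is the set of these inputs, $R$ is large, and
$\Lambda$ is large in terms of $R$.
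\end{remark}

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{ass} holds. For $n\ge1$ and $\sigma>0$ put
\[
\delta_{n,\sigma}=\min\Big\{1,\ \Big(\frac{\sigma^2}{n}\Big)^{\frac b{b+1}}
+\big(n\log(2+1/\sigma)\big)^{-b}\Big\}.
\]
For every method that uses $n$ active measurements, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every estimator $\wh S$ satisfies
$\sup_{P\in\mC}\E\|\wh S-S_P\|_\pi^2\ge c\,\delta_{n,\sigma}$.
\item For every nonempty open set $B\subset\mS$, every estimator $\wh P$ satisfies
\[
\sup_{P\in\mC}\E\|\wh P-P\|_{L^2(B)}^2\ge c\,\delta_{n,\sigma}^{2\eta/(2\eta+\kappa)}.
\]
\end{enumerate}
Here, and in the proof, constants may also depend on $B$ and on the objects in
Assumption~\ref{ass}.
\end{theorem}

Part (a) and Theorem~\ref{thm:gn} together give \eqref{eq:main}. Part (b) holds even on
sets $B$ that are well covered by the solutions. It shows that an analysis which
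bounds the operator error by the equation error cannot reach the optimal rate.

\begin{proof}
We treat the non-exceptional cases first. In part (a) we take
$B=\mO\times(-2R,2R)^Q$. The scale $\ell$ is always smaller than a suitable constant.

{\it Step 1: a family of equations.} Fix $\psi\in C_c^\infty((-1,2)^D)$ with
$0\le\psi\le1$ and $\psi=1$ on $[0,1]^D$. Put $\psi_j=\psi(\cdot/\ell-j)$ for those
$j\in\mathbb Z^D$ with $\ell(j+[-1,2]^D)\subset B$. There are $\asymp\ell^{-D}$ such
indices. For independent uniform signs $\theta_j$ put
\[
P_\theta=P_0+a\sum_j\theta_j\psi_j,\qquad a=c_0\ell^\eta .
\]
For each integer $k\ge0$ we have $\|P_\theta-P_0\|_{C^k}\le C_kc_0\ell^{\eta-k}$, so
$\|P_\theta-P_0\|_\PP\le Cc_0$ by interpolation. For a small fixed $c_0$,
Assumption~\ref{ass}(i) and Lemma~\ref{lem:nonlinear}(b,c) give $P_\theta\in\mC$. With
$\chi_j=K_{P_0}\psi_j$, the same lemma gives
\begin{equation}\label{eq:lin}
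\Big\|S_{P_\theta}-S_{P_0}-a\sum_j\theta_j\chi_j\Big\|_\infty\le C\ell^{2\eta-2}.
\end{equation}

{\it Step 2: the information in the data.} Let $Z$ consist of the random seed of the
method and all its measurements. Put $\bar\theta=\E[\theta\,|\,Z]$ and
$\Sigma=\E\,\bar\theta\bar\theta^T$, so that $0\preceq\Sigma\preceq\Id$. We claim that
\begin{equation}\label{eq:info}
\tr\Sigma\le Cn\min\big\{\ell^{2\eta+\kappa}/\sigma^2,\ \log(2+1/\sigma)\big\}.
\end{equation}
Let $\mathsf I$ denote mutual information. Pinsker's inequality gives
$\E\bar\theta_j^2\le2\mathsf I(\theta_j;Z)$. The signs are independent, and each
measurement is a number in $[-R,R]$ plus Gaussian noise. By the chain rule,
\[
\sum_j\mathsf I(\theta_j;Z)\le\mathsf I(\theta;Z)\le\frac n2\log(1+R^2/\sigma^2),
\]
which proves the second bound in \eqref{eq:info}.

For the first bound, let $\theta^j$ be $\theta$ with its $j$th sign reversed, let
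$\Prob_\theta$ be the law of $Z$ given $\theta$, and let $X_1,\dots,X_n$ be the
measurement locations. Independence of the signs, convexity of relative entropy, and
its chain rule give
\[
\mathsf I(\theta_j;Z)\le\mathsf I\big(\theta_j;Z\,|\,(\theta_i)_{i\ne j}\big)
\le\frac12\E\,\mathrm{KL}(\Prob_\theta\|\Prob_{\theta^j})
=\frac1{4\sigma^2}\E\sum_{i=1}^n\big(S_{P_\theta}-S_{P_{\theta^j}}\big)(X_i)^2 .
\]
We linearize at $P_\theta$, which does not depend on $j$. Each $\psi_j$ is supported in
$3^D$ grid cubes, and these supports have bounded overlap. So
Lemma~\ref{lem:nonlinear}(b) and \eqref{eq:gamma} give, at every point of
$\FF\times\mY$,
\[
\sum_j\big(S_{P_\theta}-S_{P_{\theta^j}}\big)^2\le
8a^2\sum_j(K_{P_\theta}\psi_j)^2+C\ell^{-D}\ell^{4\eta-4}\le C\ell^{2\eta+\kappa}.
\]
The last step uses $2\eta\ge D+4+\kappa$. This proves \eqref{eq:info}.

{\it Step 3: each bump is visible.} Let $T_{ij}=\langle\chi_i,\chi_j\rangle_\pi$. We
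claim that
\begin{equation}\label{eq:trace}
\tr T\ge c\ell^\kappa .
\end{equation}
Fix $\omega$, and put $u=S_{P_0}\omega$ and $L=L_{P_0,u}$. There are at least
$c\ell^{-d}$ cubes $I$ whose concentric triples have closure in $\mO$. For such a cube,
with center $y_I$, choose $j$ with $\Phi u(y_I)\in\ell(j+[0,1)^D)$. Different cubes give
different indices. The function $\phi=\psi_j\circ\Phi u$ is nonnegative,
$C/\ell$-Lipschitz, equal to one at $y_I$, and supported in the triple of $I$. Hence
$\int\phi\ge c\ell^d$.

For $s\in\{\ell,\sqrt\ell,1\}$, choose a cutoff $\zeta\in C_c^\infty(\mY)$ that equals one
on the triple of $I$, has spatial width $\asymp s$, and in case (P) has duration
$\asymp\max\{\ell,s^2\}$. The coefficients of $L$ are bounded in $\ZZ$, so
$|L^*\zeta|\le Cs^{-2}$ and
\[
\|L^*\zeta\|_{L^2}^2\le Cs^{p-4}\max\{\ell,s^2\}^{\iota}.
\]
The right side is $C$ for $s=1$ and $C\ell^{d-4}$ for $s=\ell$. In case (P) it is
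$C\ell^{d-(d+3)/2}$ for $s=\sqrt\ell$. By \eqref{eq:kappa}, one of these choices gives
$\|L^*\zeta\|^2_{L^2}\le C\ell^{d-\kappa}$. Since $\int\phi=\int(L^{-1}\phi)\,L^*\zeta$,
we obtain $\|\chi_j(\omega,\cdot)\|_{L^2}^2\ge c\ell^{d+\kappa}$. Summing over $I$ and
integrating over $\omega$ proves \eqref{eq:trace}.

{\it Step 4: different bumps are weakly correlated.} We claim that
\begin{equation}\label{eq:HS}
\tr T^2\le C\ell^{2\kappa+D}.
\end{equation}
Write $\ell j=(y_j,z_j)\in\mO\times\R^Q$, and let $E_j$ be the event
$|Ju(y_j)-z_j|\le C_2\ell$, where $u=S_{P_0}\omega$. The map $Ju$ is Lipschitz, so for a
large constant $C_2$ the function $\chi_j(\omega,\cdot)$ vanishes outside $E_j$. The
second bound in Lemma~\ref{lem:linear}(c) gives
$\|\chi_j(\omega,\cdot)\|_{L^2}^2\le C\ell^{d+\kappa}$. Hence
\begin{equation}\label{eq:entry}
|T_{ij}|\le C\ell^{d+\kappa}\mu(E_i\cap E_j).
\end{equation}
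Let $\xi$ be the spatial component of $y_j-y_i$ and, in case (P), let $s$ be its time
component. We show that
\begin{equation}\label{eq:two}
\mu(E_i\cap E_j)\le C\ell^Q\,\Xi(y_j-y_i),\qquad
\Xi:=(1+|\xi|/\ell)^{-p(p+1)/2}\,(1+|s|/\ell)^{-\iota(p+1)} .
\end{equation}
By Assumption~\ref{ass}(ii) we may replace $u$ by $u_0+u_1$ and condition on $u_0$. Expand
$u_1$ in monomials centered at $y_i$. Any group of its coefficients has a uniformly
bounded conditional density, given any of the others. We use three groups.
\begin{enumerate}[label=(\Roman*)]
\item The spatial monomials of degree at most two. Their coefficients are the entries
of $Ju_1(y_i)$ up to constant factors, so $E_i$ has probability at most $C\ell^Q$.
\item The spatial monomials of degree three. They do not affect $Ju(y_i)$. A cubic
form $v$ changes $\nabla_x^2u(y_j)$ by $\nabla_x^2(\xi\cdot\nabla v)$. For unit vectors
$\xi$, the map $v\mapsto\xi\cdot\nabla v$ is onto the quadratic forms, uniformly by
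compactness. So the constraint on $\nabla_x^2u(y_j)$ in $E_j$ has conditional
probability at most $C(1+|\xi|/\ell)^{-p(p+1)/2}$.
\item In case (P), the time variable multiplied by a spatial monomial of degree at
most one. These affect neither $Ju(y_i)$ nor $\nabla_x^2u(y_j)$. They change
$(u,\nabla_xu)(y_j)$ by $s$ times a unimodular linear image of their $p+1$
coefficients. So the remaining constraint in $E_j$ has conditional probability at most
$C(1+|s|/\ell)^{-p-1}$.
\end{enumerate}
Integrating over (III), then (II), then (I) proves \eqref{eq:two}.

For fixed $y_i$ and $y_j$, each input belongs to $E_i\cap E_j$ for a bounded number of
pairs $(z_i,z_j)$. Therefore
\[
\sum_{i,j}\mu(E_i\cap E_j)^2\le C\ell^Q
\sum_{y,y'\in\mO\cap\ell\mathbb Z^d}\Xi(y'-y)\le C\ell^{Q-d},
\]
because $p(p+1)/2>p$ for $p\ge2$. Together with \eqref{eq:entry}, this proves
\eqref{eq:HS}.

{\it Step 5: conclusion.} The posterior mean is the best estimator of
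$\sum_j\theta_j\chi_j$ in mean square, and its risk is $\tr T-\tr(T\Sigma)$. Since
$0\preceq\Sigma\preceq\Id$,
\[
\tr(T\Sigma)\le(\tr T^2)^{1/2}(\tr\Sigma)^{1/2}.
\]
By \eqref{eq:info}, \eqref{eq:trace} and \eqref{eq:HS}, the risk is at least
$c\ell^\kappa$ as soon as
\begin{equation}\label{eq:cond}
n\min\big\{\ell^{2\eta+\kappa}/\sigma^2,\ \log(2+1/\sigma)\big\}\le c_1\ell^{-D}
\end{equation}
for a small constant $c_1$. We apply this to the estimator $(\wh S-S_{P_0})/a$ and use
\eqref{eq:lin}. Since $\eta>2+\kappa/2$,
\[
\big(\E\|\wh S-S_{P_\theta}\|_\pi^2\big)^{1/2}\ge
c\ell^{\eta+\kappa/2}-C\ell^{2\eta-2}\ge\tfrac12c\,\ell^{\eta+\kappa/2}.
\]
Condition \eqref{eq:cond} holds if $\ell$ is at most a small multiple of either
$(\sigma^2/n)^{1/(2\eta+\kappa+D)}$ or $(n\log(2+1/\sigma))^{-1/D}$. We may therefore
take $\ell^{2\eta+\kappa}\asymp\delta_{n,\sigma}$, which proves (a).

For (b), let $T$ be the Gram matrix of the $\psi_j$ in $L^2(B)$. Then $\tr T\ge c$ and
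$\tr T^2\le C\ell^D$. Steps 1 and 2 are unchanged, so \eqref{eq:cond} gives
$\E\|\wh P-P_\theta\|_{L^2(B)}^2\ge c\ell^{2\eta}$.

In the exceptional cases, \eqref{eq:trace} is unchanged, while \eqref{eq:info} and
\eqref{eq:HS} acquire powers of $\log(1/\ell)$. These come from
Lemma~\ref{lem:linear}(c) and, for $p=1$, from the sum of $\Xi$. For any
$\epsilon\in(0,1)$ the argument then applies with $\ell^{-(D-\epsilon)}$ on the right of
\eqref{eq:cond}. This replaces $b$ by $(2\eta+\kappa)/(D-\epsilon)$.
\end{proof}

\section{Discussion}\label{sec:discussion}
We have shown that the solution operator of an unknown local equation is as hard to
learn from point measurements as a function of $D$ variables with smoothness
$\eta+\kappa/2$. The infinite dimension of the input space plays no role in the rate.
At a fixed noise level, joint estimation of the states and the equation is optimal
with a single random observation per state.

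The results have the following limitations. (a) For $\sigma<n^{-b/2}$ our bounds differ
by a factor of up to $\log^b(2+1/\sigma)$, and we prove no lower bound for exactly
noiseless adaptive measurements. (b) In the exceptional cases we determine the
exponent but not the logarithmic corrections. (c) We do not claim that the term $1/M$
for passive data is sharp for a given $\mu$. (d) The algorithms assume exact PDE solves
and exact convex minimization. The number $J_0$ of starting points does not grow with
the amount of data, but it can be very large. One start suffices if an element of
$\mC$ within $C^4$ distance $\rho$ of $P$ is known. (e) We do not treat errors that are
uniform over inputs, rough inputs, or hyperbolic equations.

\appendix
\section{Theoretical details}\label{app}

\subsection{Proof of Lemma~\ref{lem:linear}}
{\it (a)} These are the Schauder estimates and the maximum principle; see
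\cite[Thms.~3.7, 6.6, 6.14 and 6.19]{GT} for case (E) and
\cite[Ch.~IV, Thm.~5.1]{LSU} for case (P). The maximum principle also shows that
$L^{-1}$ preserves positivity.

{\it (b)} For $\varphi\in L^2(\mY)$, solve $L^*\zeta=\varphi$ with $\zeta=0$ on
$\partial\mY$ in case (E), and with $\zeta=0$ at $t=1$ in case (P). Then
\begin{equation}\label{eq:adj}
\sum_q\|L_q\zeta\|_{L^2}\le C\|\varphi\|_{L^2}.
\end{equation}
In case (P) this follows by testing with $\zeta$ and $-\Delta\zeta$ and applying
Gr\"onwall's inequality. In case (E), $L:H_0^1\to H^{-1}$ is invertible
\cite[Thm.~8.3]{GT}, hence so is $L^*$. By $H^2$ regularity \cite[Thm.~8.12]{GT},
$L^*:H^2\cap H^1_0\to L^2$ is invertible. The bound is uniform because the admissible
coefficients form a compact subset of $C^2(\overline\mY)$. Integration by parts now
gives
\[
\int\varphi\,L^{-1}(eL_qw)=\int\zeta\,eL_qw=\int w\,L_q^*(e\zeta).
\]
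In case (E) there are no boundary terms, since both $\zeta$ and $w$ vanish on
$\partial\mY$. By \eqref{eq:adj}, the right side is at most
$C\|e\|_\ZZ\|w\|_{L^2}\|\varphi\|_{L^2}$.

{\it (c)} Let $H_s(x)=s^{-p/2}e^{-c|x|^2/s}$, periodized in case (P). The fundamental
solution of a uniformly parabolic operator with bounded H\"older coefficients is
nonnegative and at most $CH_s$ for elapsed times $s\le1$ \cite[Ch.~IV, \S13]{LSU}. In
case (P) this gives
\begin{equation}\label{eq:major}
0\le\Gamma(y,y')\le C\,\Gamma_0(y-y')
\end{equation}
with $\Gamma_0(t,x)=\mathbf 1_{\{0<t<1\}}H_t(x)$.

In case (E), \eqref{eq:major} holds with $\Gamma_0=\int_0^1H_s\,ds$. To see this, extend
the coefficients of $L$ to $\R^d$ with comparable ellipticity and H\"older bounds. For
$0\le\phi\in C_c^\infty(\R^d)$, let $W$ solve $\partial_sW+LW=0$ with $W(0)=\phi$. Then
$V=\int_0^1W(s)\,ds$ is nonnegative and $LV=\phi-W(1)$. By the maximum principle in
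$\mY$ and by (a),
\[
0\le L^{-1}\phi\le V+L^{-1}W(1)\le C\,\Gamma_0*\phi+C\|\phi\|_{L^1}.
\]
Since $\Gamma_0$ is bounded below on $\overline\mY-\overline\mY$, the measure that
represents $\phi\mapsto L^{-1}\phi(y)$ has a density satisfying \eqref{eq:major}.

Put $\Psi=\Gamma_0*\mathbf 1_{[-\ell,\ell]^d}$. For every $y''\in I$ we have
$\Gamma(y,I)\le C\Psi(y-y'')$. The two quantities in (c) are therefore at most
$C\ell^{-d}\|\Psi\|_{L^2}^2$ and $C\|\Psi\|_{L^2}^2$, respectively. It remains to show
that $\|\Psi\|_{L^2}^2\le C\ell^{d+\kappa}$.

For $s\le1$, the function $H_s*\mathbf 1_{[-\ell,\ell]^p}$ has integral at most $C\ell^p$
and supremum at most $C\ell^p(s+\ell^2)^{-p/2}$. Its $L^2$ norm is thus at most
$C\ell^p(s+\ell^2)^{-p/4}$. In case (E), Minkowski's inequality gives
\[
\|\Psi\|_{L^2}^2\le C\ell^{2d}\Big(\int_0^1(s+\ell^2)^{-d/4}\,ds\Big)^2 .
\]
This is $O(\ell^{2d})$ for $d<4$, $O(\ell^8\log^2(1/\ell))$ for $d=4$, and
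$O(\ell^{d+4})$ for $d>4$. In case (P) we apply Minkowski's inequality at each time
$t$, and treat $t>2\ell$ and $|t|\le2\ell$ separately. This gives
\[
\|\Psi\|_{L^2}^2\le C\ell^{2d}\int_\ell^2t^{-p/2}\,dt
+C\ell^{2p+1}\Big(\int_0^{3\ell}(s+\ell^2)^{-p/4}\,ds\Big)^2 .
\]
The first term is $O(\ell^{2d})$ for $p=1$, $O(\ell^{2d}\log(1/\ell))$ for $p=2$, and
$O(\ell^{d+(d+3)/2})$ for $p>2$. The second is $O(\ell^{d+(d+3)/2})$ for $p<4$,
$O(\ell^{d+4}\log^2(1/\ell))$ for $p=4$, and $O(\ell^{d+4})$ for $p>4$. Comparison with
\eqref{eq:kappa} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:nonlinear}}
{\it (a)} We have $\DD_G(v')-\DD_G(v)=\big(\int_0^1L_{G,v+sw}\,ds\big)w$, and the
averaged operator is admissible. Apply Lemma~\ref{lem:linear}(a).

{\it (b)} Put $\overline L=\int_0^1L_{G',v+sw}\,ds$. Then
$\overline Lw=\DD_{G'}(v')-\DD_{G'}(v)=-h\circ\Phi v$. By Lemma~\ref{lem:linear}(a) and
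\eqref{eq:comp},
\[
\|w\|_\UU\le C\|h\|_{C^3},\qquad\|w\|_\ZZ\le C\|h\|_{C^1}.
\]
Write $\overline L-L_{G,v}=\sum_qe_qL_q$, where
\[
e_q=\int_0^1\Big(\partial_qh\circ\Phi(v+sw)+\partial_qG\circ\Phi(v+sw)
-\partial_qG\circ\Phi v\Big)\,ds .
\]
The space $\ZZ$ is an algebra and $\|G\|_{C^5}\le C$. Applying \eqref{eq:comp} to
$\partial_qh$ and to the second derivatives of $G$, we obtain
\begin{equation}\label{eq:e}
\|e_q\|_\infty\le C(\|h\|_{C^1}+\|w\|_\ZZ),\qquad
\|e_q\|_\ZZ\le C(\|h\|_{C^4}+\|w\|_\UU).
\end{equation}
Finally, $r=-L_{G,v}^{-1}\sum_qe_qL_qw$. The two bounds on $r$ follow from \eqref{eq:e}
and from parts (a) and (b) of Lemma~\ref{lem:linear}, respectively.

{\it (c)} Fix $\omega=(f,g)$ and let $u=S_G\omega$. Consider the map
\[
\mathcal T(w)=w-L_{G,u}^{-1}\big(\DD_{G'}(u+w)-f\big)
\]
on the set of $w\in\UU$ that vanish on $\partial_*\mY$ and have
$\|w\|_\UU\le\delta\le R$. By \eqref{eq:comp}, $\|\mathcal T(0)\|_\UU\le C\rho_0$. As in
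\eqref{eq:e},
\[
\mathcal T(w)-\mathcal T(w')=-L_{G,u}^{-1}\sum_qe_qL_q(w-w')\qquad\text{with}\qquad
\|e_q\|_\ZZ\le C(\rho_0+\delta).
\]
If first $\delta$ and then $\rho_0$ are chosen small, $\mathcal T$ is a contraction of
this set into itself. Its fixed point gives a solution $u+w$ of norm at most $2R$.
\qed

\subsection{Proof of Lemma~\ref{lem:transfer}}
Let $\Prob$ be the law of $X$ and let $\Prob_m$ be the empirical measure. For any event
$E$,
\[
\E\exp\big(\tfrac m2(\Prob(E)-2\Prob_m(E))\big)
\le\exp\big(m\Prob(E)(\tfrac12-1+e^{-1})\big)\le1 .
\]
For $0<t\le A$ choose a $t$-net $\mA_t$ that depends only on $\lfloor\log_2t\rfloor$ and
has $\log|\mA_t|\le C(1+t^{-D/\eta})$. Put
\[
W_t=\max_{G'\in\mA_t}\big(\Prob(\phi_{G'}>2\beta t)-2\Prob_m(\phi_{G'}>2\beta t)\big)_+ .
\]
Then $\E e^{mW_t/2}\le1+|\mA_t|$, so $\E W_t\le C(1+t^{-D/\eta})/m$ by Jensen's
inequality. Given $G$, take $G'\in\mA_t$ within distance $t$. The hypothesis gives
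\[
\{\phi_G>3\beta^2t\}\subset\{\phi_{G'}>2\beta t\}\subset\{\phi_G>t\},
\]
and hence $\Prob(\phi_G>3\beta^2t)\le2\Prob_m(\phi_G>t)+W_t$. We multiply by $2t$ and
integrate over $(0,A)$. This proves the inequality with
$V=18\beta^4\int_0^AtW_t\,dt$. Since $D/\eta<2$, we have $\E V\le C/m$. \qed

\end{document}
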